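# A short proof of the consistency of ridge prediction for partially observed functional data

Claude

*Autonomous unpublished manuscript*

**Summary.** Kraus (2015) bounded the mean squared error of ridge estimators of the best linear prediction of a principal score, and of the missing part of a curve, by $O(\alpha^{-3}n^{-1}+\alpha)$. We give one short, self-contained proof of both results, which yields the better bound $O(\alpha^{-2}n^{-1}+\alpha)$. The assumptions are the original ones: finite fourth moments, observation sets that are independent of the curves and cover each pair of points often enough, Picard's condition and a simple eigenvalue for a score, and a Hilbert–Schmidt prediction operator for a curve. Negative eigenvalues of the covariance estimator are set to zero. The original proof tacitly requires non-negativity, and we show that without this modification the mean squared error can be infinite, although consistency in probability remains true.

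*Keywords:* Functional data analysis; Incomplete observation; Prediction; Principal scores; Ridge regularisation

## 1. Introduction

When each curve in a sample is recorded on only part of its domain, its principal scores and its missing values have to be predicted. Kraus (2015) proposed to do this by ridge regularisation with an estimated covariance operator. His main results, Theorems 1 and 2 of that paper, bound the mean squared distance from the best linear prediction by $O(\alpha^{-3}n^{-1}+\alpha)$, where $\alpha$ is the regularisation parameter and $n$ is the sample size.

The difficulty is that the estimated prediction operator depends on the curve to which it is applied. Its squared error is naturally of degree four in the data, and multiplication by the squared norm of the curve gives degree six, whereas only four moments are assumed. The original proof therefore recomputes the covariance operator, its regularised inverse and its eigenfunction without that curve, and splits the resulting error into three terms. It relies on two propositions from a supplement and is carried out separately for scores and for curves. The details of the return to the full-sample estimator are omitted, and the mean is taken as known.

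We avoid this construction by one observation. If a *non-negative* covariance estimator has error at most $\delta$, then, under the solvability conditions above, the squared error of the ridge operator is at most a constant times
$$\alpha^{-2}\min(\delta,\delta^2).$$
Large errors thus enter linearly, and four moments suffice. No auxiliary predictor is needed, the estimated mean is included, and both theorems follow from one inequality, with a factor $\alpha$ gained. We use no result of Kraus (2015).

Several ingredients are borrowed. The computation of the regularisation bias is that of Kraus (2015), and so is the idea of isolating one curve, which we apply only to a linear sum. Identity (10) below is standard for regularised least squares; versions appear in Smale and Zhou (2007), Talwai et al. (2021) and Mollenhauer et al. (2022). Inequality (11) is a form of the factorisation of cross-covariance operators of Baker (1973). The eigenfunction bound is classical (Bosq, 2000, Lemmas 4.2 and 4.3). All of these are proved where they are used. Our contribution is to combine them through $\min(\delta,\delta^2)$.

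Later work has concentrated on weakening the assumptions. Kneip and Liebl (2020) showed that the optimal linear reconstruction need not be given by a Hilbert–Schmidt operator. Kraus and Stefanucci (2020) proved that ridge completion is asymptotically optimal without that assumption; see Šmajserová et al. (2026) for a recent account. We have not had access to the proof of Kraus and Stefanucci, so our comparisons refer to Kraus (2015). A result of their type also follows from our argument (Section 4).

Section 2 introduces the estimators and the one probabilistic bound that we need. Sections 3 and 4 state the theorems for scores and for curves. Section 5 explains why non-negativity matters. The proof of the two theorems occupies Appendices A.1–A.3, and the complementary results are proved in Appendix B.

## 2. Partially observed functional data

Let $X_1,\dots,X_n$ be independent identically distributed random elements of $L^2([0,1])$ with mean $\mu$, covariance kernel $\rho$ and covariance operator $R$. The curve $X_k$ is seen on a set $O_k\subset[0,1]$. The collection $(O_1,\dots,O_n)$ is independent of the curves, but its members may depend on each other. Put $S(s,t)=\{k:s,t\in O_k\}$. Throughout we assume, as does Kraus (2015), that for some $\kappa>0$
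$$\mathsf E\|X_1\|^4<\infty,\qquad \sup_{s,t\in[0,1]}P\{|S(s,t)|\le\kappa n\}=O(n^{-2}).\tag{1}$$
The operator norm and the Hilbert–Schmidt norm are written $\|\cdot\|_\infty$ and $\|\cdot\|_2$. The letter $C$ denotes constants that do not depend on $n$ or $\alpha$.

The estimator $\hat\mu(t)$ is the average of $X_k(t)$ over $k\in S(t,t)$. The estimator $\check\rho(s,t)$ is the sample covariance of the pairs $(X_k(s),X_k(t))$, $k\in S(s,t)$, centred at their own averages and with divisor $|S(s,t)|$. Each is zero when its index set is empty.

The operator $\check R$ with kernel $\check\rho$ can be indefinite. We let $\hat R$ be $\check R$ with its negative eigenvalues replaced by zero, a modification proposed by Kraus (2015, Section 2). Define
$$\delta=2\|\check R-R\|_\infty .$$
Since $R$ is non-negative, no eigenvalue of $\check R$ lies below $-\delta/2$. Hence $\|\hat R-\check R\|_\infty\le\delta/2$ and $\|\hat R-R\|_\infty\le\delta$.

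PROPOSITION 1. *Under* (1), $\mathsf E\,\delta^2=O(n^{-1})$, $\mathsf E\|\hat\mu-\mu\|^4=O(n^{-2})$ *and, uniformly in* $i$,
$$\mathsf E\{\min(\delta,\delta^2)\,\|X_i-\hat\mu\|^2\}=O(n^{-1}).\tag{2}$$

We now fix a curve $X_i$ in the sample and write $O=O_i$ and $M=[0,1]\setminus O$. As in the original theorems, this set is treated as given; random $O_i$ is covered in Section 4. Subscripts $O$ and $M$ denote restrictions of functions and kernels. For example, $R_{MO}$ maps $L^2(O)$ to $L^2(M)$.

## 3. Prediction of principal scores

Let $\lambda_j$ and $\hat\lambda_j$ be the $j$th largest eigenvalues of $R$ and $\hat R$, with unit eigenfunctions $\varphi_j$ and $\hat\varphi_j$. Signs are chosen so that $\langle\hat\varphi_j,\varphi_j\rangle\ge0$. The unobserved part of the $j$th score is $\langle (X_i-\mu)_M,\varphi_{jM}\rangle$. Picard's condition is the requirement that
$$R_{OO}\,\tilde a=R_{OM}\,\varphi_{jM}\quad\text{for some }\tilde a\in L^2(O).\tag{3}$$
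The best linear prediction and its ridge estimator are then
$$\tilde\beta=\langle\tilde a,(X_i-\mu)_O\rangle,\qquad
\hat\beta^{(\alpha)}=\langle(\hat R_{OO}+\alpha)^{-1}\hat R_{OM}\hat\varphi_{jM},\,(X_i-\hat\mu)_O\rangle .$$

THEOREM 1. *Assume* (1) *and* (3), *and let $\lambda_j>0$ be a simple eigenvalue. Then, for $0<\alpha\le1$,*
$$\mathsf E(\hat\beta^{(\alpha)}-\tilde\beta)^2\le C(\alpha^{-2}n^{-1}+\alpha).$$
*In particular, $\hat\beta^{(\alpha_n)}-\tilde\beta\to0$ in mean square if $\alpha_n\to0$ and $\alpha_nn^{1/2}\to\infty$.*

Since $\alpha^{-2}\le\alpha^{-3}$, this contains Theorem 1 of Kraus (2015), where $\alpha_nn^{1/3}\to\infty$ is required. The choice $\alpha=n^{-1/3}$ gives the rate $n^{-1/3}$, while the best rate available from the earlier bound is $n^{-1/4}$. We do not claim that the new rate is optimal.

## 4. Functional completion

For the whole missing part, the counterpart of (3) is
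$$\tilde A R_{OO}=R_{MO}\quad\text{for some Hilbert–Schmidt }\tilde A:L^2(O)\to L^2(M).\tag{4}$$
The best linear prediction and its ridge estimator are
$$\tilde X_M=\mu_M+\tilde A(X_i-\mu)_O,\qquad
\hat X_M^{(\alpha)}=\hat\mu_M+\hat R_{MO}(\hat R_{OO}+\alpha)^{-1}(X_i-\hat\mu)_O .$$

THEOREM 2. *Assume* (1) *and* (4). *Then, for $0<\alpha\le1$,*
$$\mathsf E\|\hat X_M^{(\alpha)}-\tilde X_M\|^2\le C(\alpha^{-2}n^{-1}+\alpha).$$
*In particular, the left side tends to zero for $\alpha=\alpha_n$ with $\alpha_n\to0$ and $\alpha_nn^{1/2}\to\infty$.*

The proof gives two further statements.

First, let $O_i$ be random, with (3) or (4) holding almost surely. Then the corresponding theorem holds with the squared error divided by $1+\|\tilde a\|^2$ or $1+\|\tilde A\|_2^2$ inside the expectation (Appendix A.3).

Second, for given $O$, condition (4) may be dropped if $\tilde X_M$ is taken to be the optimal linear reconstruction of Kneip and Liebl (2020). Under (1) alone, the mean squared error then tends to zero when $\alpha_n\to0$ and $\alpha_nn^{1/3}\to\infty$ (Appendix B.1).

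## 5. The unmodified covariance estimator

Kraus (2015) presents the removal of negative eigenvalues as optional. His proofs, however, bound the norm of the estimated regularised inverse by $\alpha^{-1}$, which presupposes non-negativity. The next result shows that the mean square statements are false for the unmodified estimator, and gives what remains true.

PROPOSITION 2. *Replace $\hat R_{OO}$, $\hat R_{OM}$ and $\hat R_{MO}$ in the two predictors by the corresponding blocks of $\check R$, defining the predictors arbitrarily if the inverse does not exist. Let $\check e$ be the resulting error in either theorem.*

*(a) Under the assumptions of that theorem, $\mathsf E\min(\|\check e\|^2,1)\le C(\alpha^{-2}n^{-1}+\alpha)$ for $0<\alpha\le1$. Hence consistency in probability holds under the same conditions on $\alpha_n$.*

*(b) There is a model satisfying* (1), (3) *and* (4), *with all eigenvalues of $R$ positive and simple, in which $\mathsf E\|\check e\|^2=\infty$ for both predictors (with $i=j=1$), every $n\ge4$ and every $\alpha>0$.*

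## A. Main proofs

We write $Y_k=X_k-\mu$, $T=R_{OO}$ and $\hat T=\hat R_{OO}$.

### A.1. Proof of Proposition 1

Put
$$m(s,t)=\mathsf E\{Y_1(s)^2Y_1(t)^2\}+\mathsf E\{Y_1(s)^2\}\,\mathsf E\{Y_1(t)^2\}.$$
This function is integrable on $[0,1]^2$ by (1). It dominates $\rho(s,t)^2$ and $\mathsf E\{Y_k(s)^2Y_l(t)^2\}$ for all $k,l$.

For a set of indices $S$, let $N_S=\max(|S|,1)$ and $\bar Y_S=N_S^{-1}\sum_{k\in S}Y_k$. For non-random $S$ and $S'$,
$$\mathsf E\{\bar Y_S(s)^2\,\bar Y_{S'}(t)^2\}\le \frac{3m(s,t)}{N_SN_{S'}}.\tag{5}$$
Indeed, on expanding the squares, a term $\mathsf E\{Y_k(s)Y_{k'}(s)Y_l(t)Y_{l'}(t)\}$ vanishes unless its indices are equal in pairs. At most $3|S||S'|$ terms remain, and each is at most $m(s,t)$ by the Cauchy–Schwarz inequality.

Now take $S=S(s,t)$ and $N=N_S$. By (1), uniformly in $(s,t)$,
$$P(S=\emptyset)\le\mathsf E N^{-2}=O(n^{-2}),\qquad\text{and hence}\quad \mathsf E N^{-1}=O(n^{-1}).\tag{6}$$
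With $Z_k=Y_k(s)Y_k(t)-\rho(s,t)$, we have $\check\rho-\rho=L+Q$, where
$$L=\frac1N\sum_{k\in S\setminus\{i\}}Z_k,\qquad
Q=\frac{Z_i}{N}1_{[i\in S]}-\bar Y_S(s)\bar Y_S(t)-\rho(s,t)1_{[S=\emptyset]} .$$
Given the observation sets, $L$ has second moment at most $m/N$. By (5), $Q$ has second moment at most $3(1+3+1)m/N^2$. Let $D$ and $\xi$ be twice the $L^2([0,1]^2)$-norms of $L$ and $Q$. Integrating and using (6), we get
$$\delta\le D+\xi,\qquad \mathsf E D^2=O(n^{-1}),\qquad\mathsf E\,\xi^2=O(n^{-2}),\tag{7}$$
and $D$ is independent of $Y_i$. In particular, $\mathsf E\,\delta^2=O(n^{-1})$.

Next,
$$\hat\mu(t)-\mu(t)=\bar Y_{S(t,t)}(t)-\mu(t)1_{[S(t,t)=\emptyset]}.$$
Write $\|f\|^4=\iint f(s)^2f(t)^2\,ds\,dt$ for each of the two terms. Both $S(s,s)$ and $S(t,t)$ contain $S(s,t)$, so (5) and (6) give
$$\mathsf E\|\hat\mu-\mu\|^4\le8\iint\{3m(s,t)+\mu(s)^2\mu(t)^2\}\,\mathsf E N^{-2}\,ds\,dt=O(n^{-2}).$$

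Finally, either $\delta\le2D$ or $\delta\le2\xi$, so $\min(\delta,\delta^2)\le4D^2+2\xi$. The left side of (2) is therefore at most
$$2\,\mathsf E\{(4D^2+2\xi)\|Y_i\|^2\}+2\,\mathsf E\{\delta\|\hat\mu-\mu\|^2\}.$$
Apply independence to the term with $D^2$ and the Cauchy–Schwarz inequality to the other two. By (7) and the bounds just proved, each is $O(n^{-1})$. ∎

### A.2. A deterministic inequality

Let $H$ be a Hilbert space and let $G,\hat G:L^2(M)\to H$ be linear maps of norm at most 1. Define
$$A_\alpha=GR_{MO}(T+\alpha)^{-1},\qquad \hat A=\hat G\hat R_{MO}(\hat T+\alpha)^{-1}.\tag{8}$$

LEMMA 1. *If $\|\hat G-G\|_\infty\le c\delta$ and $0<\alpha\le1$, then*
$$\|\hat A-A_\alpha\|_\infty^2\le C(1+\|A_\alpha\|_\infty^2)\,\alpha^{-2}\min(\delta,\delta^2),\tag{9}$$
*where $C$ depends only on $c$ and $\lambda_1$.*

*Proof.* From (8),
$$(\hat A-A_\alpha)(\hat T+\alpha)=\hat G\hat R_{MO}-GR_{MO}-A_\alpha(\hat T-T).\tag{10}$$
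The right side has norm at most $(1+c\lambda_1+\|A_\alpha\|_\infty)\delta$, and $\|(\hat T+\alpha)^{-1}\|_\infty\le\alpha^{-1}$. This proves (9) when $\delta\le1$.

For $x\in L^2(O)$, extend $v=(\hat T+\alpha)^{-1}x$ by zero to $[0,1]$. Because $\hat R$ is non-negative,
$$\|\hat Ax\|^2\le\|\hat Rv\|^2\le\|\hat R\|_\infty\langle v,\hat Tv\rangle\le\|\hat R\|_\infty\langle v,x\rangle\le\alpha^{-1}\|\hat R\|_\infty\|x\|^2.\tag{11}$$
When $\delta>1$, it follows that
$$\|\hat A-A_\alpha\|_\infty^2\le2\alpha^{-1}(\lambda_1+\delta)+2\|A_\alpha\|_\infty^2\le2(\lambda_1+1+\|A_\alpha\|_\infty^2)\,\alpha^{-2}\delta.\qquad∎$$

### A.3. Proof of Theorems 1 and 2

For Theorem 2, take $H=L^2(M)$, $A=\tilde A$, and let $G=\hat G$ be the identity.

For Theorem 1, take $H=\mathbb R$, $A=\langle\tilde a,\cdot\rangle$, $G=\langle\varphi_{jM},\cdot\rangle$ and $\hat G=\langle\hat\varphi_{jM},\cdot\rangle$. To check the condition of Lemma 1, let $g>0$ be the distance from $\lambda_j$ to the rest of the spectrum of $R$. The min–max principle gives $|\hat\lambda_j-\lambda_j|\le\delta$, whence $\|(R-\lambda_j)\hat\varphi_j\|\le2\delta$. Since $\langle\hat\varphi_j,\varphi_j\rangle\in[0,1]$,
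$$\|\hat\varphi_j-\varphi_j\|^2\le2(1-\langle\hat\varphi_j,\varphi_j\rangle^2)\le2g^{-2}\|(R-\lambda_j)\hat\varphi_j\|^2\le8g^{-2}\delta^2 .$$

In both cases $GR_{MO}=AT$ and $\|A\|_2<\infty$. Thus $A_\alpha=AT(T+\alpha)^{-1}$ and $\|A_\alpha\|_\infty\le\|A\|_2$. The error in Theorem 1 is
$$e=\hat A(X_i-\hat\mu)_O-AY_{iO}=(\hat A-A_\alpha)(X_i-\hat\mu)_O-A_\alpha(\hat\mu-\mu)_O+(A_\alpha-A)Y_{iO}.\tag{12}$$
The error in Theorem 2 is $e+(\hat\mu-\mu)_M$. By Lemma 1, the squared norm of either error is at most
$$C(1+\|A\|_2^2)\left\{\alpha^{-2}\min(\delta,\delta^2)\|X_i-\hat\mu\|^2+\|\hat\mu-\mu\|^2\right\}+4\|(A_\alpha-A)Y_{iO}\|^2.\tag{13}$$
By Proposition 1, the expression in braces has expectation $O(\alpha^{-2}n^{-1})$. For the last term,
$$\mathsf E\|(A_\alpha-A)Y_{iO}\|^2=\|\alpha A(T+\alpha)^{-1}T^{1/2}\|_2^2\le\|A\|_2^2\sup_{x\ge0}\frac{\alpha^2x}{(x+\alpha)^2}=\frac{\alpha}{4}\|A\|_2^2.\tag{14}$$
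Both theorems follow. ∎

If $O_i$ is random, the constant in (13) does not depend on it, Proposition 1 is unaffected, and (14) holds conditionally on $O_i$. Dividing (13) by $1+\|A\|_2^2$ before taking expectations gives the statement in Section 4.

## B. Proofs of the complementary results

### B.1. Completion without condition (4)

Let $G=\hat G$ be the identity. Inequality (11), applied to $R$, gives $\|A_\alpha\|_\infty^2\le\lambda_1/\alpha$ without any solvability condition. By Lemma 1 and Proposition 1, the first two terms on the right of (12) then have mean square $O(\alpha^{-3}n^{-1})$.

Let $\nu_k>0$ and $\psi_k$ be the eigenvalues and eigenfunctions of $T$, and put $\zeta_k=\langle Y_{iO},\psi_k\rangle$. The optimal reconstruction is $\mu_M+\sum_k\nu_k^{-1}\zeta_kR_{MO}\psi_k$. Since $R_{MO}\psi_k=\mathsf E(\zeta_kY_{iM})$, Bessel's inequality gives $\sum_k\nu_k^{-1}\|R_{MO}\psi_k\|^2\le\mathsf E\|Y_{iM}\|^2$. The mean squared distance of this reconstruction from $\mu_M+A_\alpha Y_{iO}$ equals
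$$\sum_k\Big(\frac{\alpha}{\nu_k+\alpha}\Big)^2\frac{\|R_{MO}\psi_k\|^2}{\nu_k},$$
which tends to zero with $\alpha$ by dominated convergence. ∎

### B.2. Proof of Proposition 2

(a) Write $\check T=\check R_{OO}$. On the event $\{\delta\le\alpha\}$ we have $\delta\le1$ and $\check T+\alpha\ge\alpha/2$. Identity (10), with $\check R$ in place of $\hat R$, therefore gives (9) on this event. The argument of Appendix A.3 then bounds $\mathsf E(\|\check e\|^21_{[\delta\le\alpha]})$. It remains to add $P(\delta>\alpha)\le\alpha^{-2}\mathsf E\,\delta^2=O(\alpha^{-2}n^{-1})$.

(b) Take $O=O_1=[0,\frac23]$, $O_2=[0,\frac13]$ and $O_k=[0,1]$ for $k\ge3$. Let $X_k=\tau_kW_k$, with all factors independent and $\tau_k$ standard exponential. Here $W_k$ is centred Gaussian with independent restrictions to $O$ and $M$, and its covariance operator is injective with distinct eigenvalues. Then (1) holds and $R_{MO}=0$, so (3) and (4) hold with $\tilde\beta=0$ and $\tilde X_M=0$. The law of $X_k$ has full support in $L^2([0,1])$.

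Put $r=\check R_{OM}\hat\varphi_{1M}$ and $x=(X_1-\hat\mu)_O$. Call a sample *singular* if $\hat\lambda_1$ is positive and simple, and $\check T$ has a simple negative eigenvalue $-\gamma$ whose eigenfunction $v$ satisfies $\langle v,r\rangle\langle v,x\rangle\ne0$. This property is invariant under a common rescaling of the curves. It is also open in $L^2([0,1])^n$, because $\check R$ is continuous in the curves and simple non-zero eigenvalues and their eigenprojections are continuous in the operator.

The sample with $X_1\equiv1$, $X_3\equiv-1$ and all other curves zero is singular. Its kernel $\check\rho$ equals $2/n$ on $O_2^2$, $2/(n-1)$ on $O^2\setminus O_2^2$, and $(n-3)/(n-2)^2$ elsewhere. By the Perron–Frobenius theorem, $\hat\lambda_1$ is positive and simple and $\hat\varphi_1$ has constant sign. Thus $r$ and $x$ are non-zero constants. The operator $\check T$ acts on functions that are constant on each half of $O$ by the matrix
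$$\frac23\begin{pmatrix}1/n&1/(n-1)\\1/(n-1)&1/(n-1)\end{pmatrix},$$
and vanishes on their orthogonal complement. The determinant is negative, so there is exactly one negative eigenvalue. The row sums differ, so $(1,1)$ is not an eigenvector, and therefore $v$ is not orthogonal to the constants. By openness and full support, the random sample is singular with positive probability.

Multiplying a singular sample by $\tau>0$ turns the score predictor into
$$\tau^3\langle(\tau^2\check T+\alpha)^{-1}r,x\rangle,$$
which has a pole at $\tau=(\alpha/\gamma)^{1/2}$. Conditionally on all $W_k$ and all ratios $\tau_k/\tau_1$, the sample is determined up to the common factor $\tau_1$. This factor has a gamma density, which is positive and continuous on $(0,\infty)$. Hence the score predictor has infinite second moment.

The score predictor is the inner product of $\hat\varphi_{1M}$ with the completed curve minus $\hat\mu_M$. Since $\|\hat\varphi_{1M}\|\le1$ and $\mathsf E\|\hat\mu\|^2<\infty$, the completed curve has infinite second moment too. ∎
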